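# OPTIMAL RECOVERY OF LOCAL SYMMETRY PROJECTORS FROM INEXACT HYBRID SIMULATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A controller can exploit a symmetry only as accurately as that symmetry is known. In contact dynamics, the valid generators form an unknown $k$-dimensional subspace of a $d$-dimensional Lie algebra. The existing guarantee for recovering it from a simulator with tolerance $\eta$ is of order $\eta^{2/3}$ and does not apply at event boundaries. We determine the minimax error under the same smoothness hypotheses, up to absolute constants, as a function of the dimensions, spectrum, tolerance and number of calls. We then show that the exponent $2/3$ can be beaten when the generators integrate to finite symmetries. For twice differentiable dynamics and small $\eta$, an error of order $\eta$ is attained with $d+2k$ adaptive calls. This order is optimal, and no fixed design of bounded size improves on $\eta^{2/3}$. The same accuracy is attainable at event boundaries without differentiability, at a cost exponential in the dimension. For orbital contact, we recover the pivot with the optimal leading constant.

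## 1 INTRODUCTION

Contact removes some symmetries of a mechanical system and leaves others intact. A wall preserves translations along itself, and a circular obstacle preserves rotations about its center. A learning algorithm can identify states related by these transformations, but it must first find their generators.

Anonymous (2027), called *the source* below, estimates the generators from paired simulator calls. Centered differences approximate the differential $E$ of a commutation residual. The bottom $k$ eigenvectors of an averaged Gram matrix then give a projector $\widehat P$. In whitened coordinates, the source's main guarantee (its Proposition 2 with Lemma 1) is

$$
\|\widehat P-P\|\le\frac{\delta_H}{\Delta-\delta_H},\qquad
\delta_H=(2\|E\|+\delta_E)\delta_E+O(r^\beta+m^{-1/2}),\qquad
\delta_E=\sqrt d\Big(\frac{L_3\epsilon^2}{6}+\frac\eta\epsilon\Big).
\tag{1}
$$

Here $\Delta$ is the eigengap of $E^\top E$, and $L_3$ bounds third derivatives. The Gram matrix is averaged over $m$ random tuples within distance $r$, where it is $\beta$-Hölder. The probe radius $\epsilon$ cannot exceed the event margin $\epsilon_0$.

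At its best radius, $\delta_E$ has order $\sqrt d\,b$, where

$$
b=\max\{\eta/\epsilon_0,\ L_3^{1/3}\eta^{2/3}\}.
\tag{2}
$$

Curvature and nearby events both force short probes, and short probes amplify simulator error. Along a true symmetry, however, the residual stays zero and the event signature does not change. A probe close enough to the symmetry can therefore be long. We alternate between correcting a probe and lengthening it, until its length reaches the radius $R$ over which the symmetry holds.

This paper proves four results:

1. Under the smoothness hypotheses behind (1), we find the minimax error and the noise level at which recovery becomes impossible (Theorem 1).
2. For finite symmetries, we obtain the optimal error, which is linear in $\eta$, and show that it requires adaptivity (Theorem 2 and Proposition 1).
3. We obtain the same error without an event margin or differentiability (Theorem 3).
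4. We determine the leading constant for the orbital pivot (Theorem 4).

Table 1 compares the bounds when the target is $\ker E$ and $\sigma$ is the least nonzero singular value of $E$.

**Table 1: Kernel recovery.** Errors are shown up to constant factors.

| Result | Setting | Calls | Error |
|---|---|---|---|
| Source, Eq. (1) | smooth stratum | $2dm$ | $\frac{\Vert E\Vert}{\sigma}\frac{\sqrt d\,b}{\sigma}+\frac{r^\beta+m^{-1/2}}{\sigma^2}$ |
| Theorem 1 | smooth stratum | $4d$ | $\sqrt k\,b/\sigma$ |
| Theorem 2 | finite symmetry, $C^2$, small $\eta$ | $d+2k$ | $\sqrt k\,\eta/(\sigma R)$ |
| Theorem 3 | finite symmetry, event boundary | exponential in $d$, logarithmic in $1/\eta$ | $\sqrt k\,\eta/(\sigma R)$ |

## 2 Related Work

Continuous symmetries are often computed as the null space of an estimated linear operator (Cahill et al., 2020; Otto et al., 2023; Hu et al., 2025). Kreider et al. (2025) and Chen (2026) bound the resulting error by eigenspace perturbation, for differential equations and quantum measurements respectively. Zhang et al. (2026) prove consistency of learned generators for controlled diffusions. Tahmasebi & Weber (2026) identify finite groups from noiseless trajectories, and Wang (2026) uses finite transformations in a training objective for generators. The source is the closest work, and (1) is the best bound we know for inexact simulators with event rejection. We keep its access model and let earlier answers determine later probes.

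Finite differences have been analyzed under bounded noise (Berahas et al., 2022) and stochastic noise (Lam et al., 2020). They also underlie subspace recovery for ridge functions (Fornasier et al., 2012; Tyagi & Cevher, 2013), which corresponds to translation symmetry without rejection. Theorem 1 uses three known ideas. The first is Wedin's (1972) perturbation argument with its two residuals kept separate, as in Cai & Zhang (2018). The second is the bound of Carl & Pajor (1988) and Gluskin (1989) for polytopes with few vertices. The third is hiding a perturbation nearly orthogonal to all queries, as in Risteski & Li (2016). Our contribution there is the matching pair of bounds for the subspace.

Geometrically growing probes are familiar from robust phase estimation (Kimmel et al., 2015). Alternating extrapolation with correction is the predictor–corrector method (Allgower & Georg, 1990). Half-turn measurements are a classical device in metrology (Evans et al., 1996). We apply these ideas to an unknown subspace of a possibly noncommutative algebra, where only a thin neighborhood of the symmetry may be safe to probe.

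## 3 Method

### 3.1 Event-conditioned query model

Let a Lie group $G$ act on the simulator through transformations $T_g$. Identify its algebra with $\mathbb R^d$ in whitened coordinates, and write $e^u$ for the exponential. For the one-step map $\Phi$ and a fixed state–mode–action tuple $z$, define

$$
F(g)=T_g^{-1}\Phi(T_gz)\ominus\Phi(z)\in\mathbb R^p,\qquad \rho(u)=F(e^u).
$$

Here $\ominus$ is the weighted difference of flow and event channels in a chart. We pad with zero channels so that $p\ge d$. The differential of $\rho$ at zero, when it exists, is the source's matrix $E$.

A *call* at $g$ is either rejected by the event screen or returns a vector within $\eta>0$ of $F(g)$. The errors are otherwise arbitrary. The one nominal step is not counted. Procedures are deterministic, may be adaptive, and know the scalar parameters in the assumptions.

Upper bounds hold for every $G$. Lower bounds in this section use $G=\mathbb R^d$. Any $F$ vanishing at the identity is the residual of a simulator, namely $\Phi(g,y)=(g,F(g))$ on $G\times\mathbb R^p$ with $G$ acting on the first factor.

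Norms are Euclidean or spectral. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. The target subspace is $\mathcal D$, of dimension $0<k<d$. Its orthogonal projector is $P$, and $Q=I-P$. For projectors of equal rank, $\|\widehat P-P\|=\|(I-\widehat P)P\|$ is the sine of the largest principal angle.

### 3.2 Minimax recovery on a smooth stratum

**Assumption 1 (Smooth stratum).** *Every $e^u$ with $\|u\|\le\epsilon_0$ is accepted, and $\rho$ has differential $E$ at zero. For each unit vector $x$, the map $t\mapsto\rho(tx)$ is $C^3$ on $[-\epsilon_0,\epsilon_0]$, with third derivative of norm at most $L_3>0$. The singular values of $E$, in increasing order, satisfy $s_k\le s<\sigma\le s_{k+1}$. The target $\mathcal D$ is the bottom-$k$ eigenspace of $E^\top E$.*

These are the source's Assumptions A.1–A.2 at $z$, taken to hold in every frame, together with its eigengap condition. We need neither its Assumption A.3 nor a bound on $\|E\|$.

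Let $\mathcal R_n$ be the least worst-case value of $\|\widehat P-P\|$ attainable with $n$ calls. Put

$$
\Delta=\sigma^2-s^2,\qquad \Gamma_q(n)=\sqrt{1+\frac{q}{\log(2n/q)}}\le2\sqrt q\qquad(n\ge q\ge1).
$$

**Theorem 1 (Minimax subspace error).** *There are absolute constants $c_0,C_0>0$ such that the following holds under Assumption 1, for all $n\ge4d$ and with $b$ as in (2).*

*(a) If $\Gamma_d(n)\,b\le c_0(\sigma-s)$, then*

$$
\mathcal R_n\asymp\frac{\sigma\,\Gamma_k(n)+s\,\Gamma_d(n)}{\Delta}\,b.
\tag{3}
$$

*The upper bound uses $1+\lceil\log_2(d/k)\rceil$ rounds of calls.*

*(b) If $\Gamma_d(n)\,b\ge C_0(\sigma-s)$, then $\mathcal R_n\ge1/2$.*

To compare with the source, take $s=s_k$ and $\sigma=s_{k+1}$. At every radius $\delta_E\ge\sqrt d\,b/6$, so the bound (1) is at least $\|E\|\sqrt d\,b/(3\Delta)$. Thus (3) is never worse, up to a constant. Outside regime (a), the bound (1) is itself at least a constant.

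For $s=0$, Theorem 1 saves a factor of order $(\|E\|/\sigma)\sqrt{d/k}$ and has no neighborhood or sampling term. Its upper bound uses only centered differences, so it applies unchanged to the source's form of the residual. The source's output-generator error $\eta_B$, if present, is added to $b$.

### 3.3 Recovery along finite symmetries

Theorem 1 shows that $\eta^{2/3}$ cannot be beaten under Assumption 1 alone. The source's quotient construction relies on more, since it needs the generators to integrate to finite symmetries. We now use this property in the estimator.

Choose $\ell\in(0,\infty]$ with $\|[u,v]\|\le\|u\|\|v\|/\ell$, and write $\lambda=\eta/\sigma$.

**Assumption 2 (Finite symmetry).** *There are radii $\mu\le R\le\ell/100$ and a matrix $E$ with kernel $\mathcal D$ whose nonzero singular values are at least $\sigma$. For $v\in\mathcal D$ with $\|v\|\le R$, and for $\|w\|\le\mu$, the probe $e^ve^w$ is accepted and*

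$$
\|F(e^ve^w)-Ew\|\le\eta.
$$

Suppose that each such $e^v$ commutes with the simulator near $z$ and preserves event signatures. Then $F(e^ve^w)=\rho(w)$, so the assumption only concerns linearization at $z$. In particular, if $\|\rho(w)-Ew\|\le L_2\|w\|^2$ within the event margin, it holds with

$$
\mu=\min\{\epsilon_0,\ R,\ \sqrt{\eta/L_2}\}.
\tag{4}
$$

A small commutation defect can be absorbed by increasing $\eta$.

**Theorem 2 (Error linear in the tolerance).** *Under Assumption 2, suppose that $K:=\mu/(50\sqrt d\,\lambda)\ge2$. Set $J=\lceil\log_K(R/\lambda)\rceil-1$.*

*(a) A procedure making $d+kJ$ calls, all of them accepted, identifies $k$ and achieves*

$$
\|\widehat P-P\|\le17\sqrt k\,\frac{\eta}{\sigma R}.
\tag{5}
$$

*For any $N\ge k$, the error can be made $\lesssim\Gamma_k(N)\,\eta/(\sigma R)$ with $d+NJ$ calls.*

*(b) Every procedure making $n\ge k$ calls has worst-case error $\gtrsim\Gamma_k(n)\,\eta/(\sigma R)$. For $d=2$, its worst-case error is also at least $\frac14(\lambda/(8\mu))^n$.*

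The error (5) does not depend on $d$, $\|E\|$, the curvature or the event margin. Under (4), $K$ grows like $\eta^{-1/2}$. Hence $J\le2$ for all sufficiently small $\eta$, and **$d+2k$ calls suffice**.

The error bounds in (a) and (b) match for bounded $k$. They match for every $k$ once $N\ge\max\{d,kJ\}$, because $n=d+NJ$ then satisfies $2n/k\le(2N/k)^2$. The last claim shows that order $J$ calls are needed to reach (5), already in the plane.

**Proposition 1 (Fixed designs).** *Suppose that $\lambda\le\mu\le(\eta/L_3)^{1/3}$. There is $\kappa_d>0$, depending only on $d$, such that every procedure whose $n$ probes are fixed in advance has error at least*

$$
\kappa_d\,n^{-2/(d-k)}\,\frac{L_3^{1/3}\eta^{2/3}}{\sigma}
$$

*on some smooth residual. This residual is exactly invariant along $\mathcal D$, never rejects, and satisfies Assumptions 1 and 2 for all $\epsilon_0$ and all $R\ge\mu$.*

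With the other parameters fixed, such a design therefore needs at least a constant times $\eta^{-(d-k)/6}$ calls to match (5).

### 3.4 Recovery at event boundaries

At an event boundary $\epsilon_0=0$, and the flow may be only piecewise differentiable (Burden et al., 2016). The bound (1) then gives no information. The next assumption asks for linear growth away from $\mathcal D$ and one small ball of accepted probes, whose location is unknown.

**Assumption 3 (One-sided access).** *We have $120\lambda\le R\le\ell/100$ and $0<\gamma\le1$. There is an unknown $w_0$ with $\|w_0\|\le\lambda$ such that, for every $v\in\mathcal D$ with $\|v\|\le R$:*

*(i) if $w\perp\mathcal D$, $\|w\|\le110\lambda$ and $e^ve^w$ is accepted, then $\|F(e^ve^w)\|\ge\sigma\|w\|$;*

*(ii) if $\|w-w_0\|\le\gamma\lambda$, then $e^ve^w$ is accepted and $\|F(e^ve^w)\|\le\eta$.*

For an exact symmetry, both conditions need checking only at $v=0$. For example, let $y$ be a unit vector and $\alpha\le1$. Suppose that the balls of radius $\alpha t$ about $ty$ are accepted for small $t>0$, and that $\|\rho(w)\|\le\Lambda\|w\|$ on them, with $\Lambda\ge\sigma$. For small $\eta$, taking $t=\eta/(2\Lambda)$ gives (ii) with $\gamma=\alpha\sigma/(2\Lambda)$, which does not depend on $\eta$.

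**Theorem 3 (Recovery without a margin).** *Under Assumption 3, the rank $k$ can be identified and (5) achieved with at most*

$$
(401/\gamma)^d\big(1+k\log_2(R/\lambda)\big)
$$

*calls. For $\gamma<1/2$, every procedure making fewer than $(2\gamma)^{-(d-k)}$ calls has worst-case error at least $1/2$.*

## 4 Orbital-Contact Pivot Recovery

The source's principal task has $G=\mathrm{SE}(2)$, and its symmetries are the rotations about an unknown pivot $c$. The explicit group law lets us extend probes to a half-turn. Write $\mathsf t_w$ for translation by $w\in\mathbb R^2$.

**Theorem 4 (Sharp pivot error).** *Let $0<\xi\le1/20$ and $\|c\|\le r_0$, where $r_0\ge\lambda$. Let $E_{\rm tr}\in\mathbb R^{p\times2}$ be unknown, with both singular values at least $\sigma$. Suppose that, for each rotation $h$ about $c$ and each $\|w\|\le\lambda/\xi$, the probe $h\mathsf t_w$ is accepted and*

$$
\|F(h\mathsf t_w)-E_{\rm tr}w\|\le\xi\eta.
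$$

*Then $3+\lceil\log_2(r_0/\lambda)\rceil$ calls give*

$$
\|\widehat c-c\|\le(1+10\xi)\,\frac{\eta}{2\sigma}.
$$

*No procedure guarantees an error below $\eta/(2\sigma)$, whatever its number of calls.*

Consider an exact orbital symmetry at an interior tuple where the response to translations has differential $E_{\rm tr}$. For every fixed $\xi$, the hypothesis then holds once $\eta$ is small. The leading constant $1/2$ is therefore attained.

For $r_0/\lambda=10^6$, the procedure makes 23 calls. The source's design makes 741 per geometry, although those calls also serve its reward and safety checks.

## 5 Discussion and Conclusion

Under infinitesimal hypotheses, the source's exponent $2/3$ is optimal. For kernel recovery, its condition number, ambient dimension and averaging terms can all be removed from the error. Under finite symmetry, the exponent improves to one. Curvature and event margins then affect the admissible tolerance and the number of calls, while the accuracy is set by $\eta/(\sigma R)$. These results are theoretical, and we have not measured their effect on policy learning. Appendix A.4 lists the other limitations.

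## A Detailed Method

Lemmas 1–3 are forms of classical facts, proved here with the constants we need. Lemma 4 is the common step in Theorems 2 and 3.

### A.1 Probe designs and the spectral step

The function $\Gamma_q(n)$ increases with $q$. For $q\le d\le n$ we have $\log(2n/q)\le2(d/q)\log(2n/d)$, and hence

$$
\Gamma_d(n)\le2(d/q)\,\Gamma_q(n).
\tag{6}
$$

**Lemma 1 (Designs).** *There is an absolute $C_1\ge1$ such that, for $N\ge q\ge1$:*

*(a) some set of at most $N$ unit vectors $x_i\in\mathbb R^q$ satisfies $\|D\|\le C_1\Gamma_q(N)\max_i\|Dx_i\|$ for every matrix $D$;*

*(b) for any $N$ vectors $x_i$ in the unit ball of $\mathbb R^q$, some unit vector $a$ satisfies $\max_i|a^\top x_i|\le C_1/\Gamma_q(N)$.*

*Proof.* (a) Let $h=\max\{1,\lfloor\log_5(N/q)\rfloor\}$, so that $h\gtrsim\log(2N/q)$. If $h=1$, use an orthonormal basis. Otherwise split the coordinates into $\lceil q/h\rceil$ blocks of size at most $h$. Take a $1/2$-net of size at most $5^h$ in the unit sphere of each block. This uses at most $q5^h\le N$ vectors. In both cases,

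$$
\|D\|\le2\sqrt{\lceil q/h\rceil}\,\max_i\|Dx_i\|.
$$

(b) Let $Z$ be standard Gaussian in $\mathbb R^q$, and let $t^2=2\log(2N/q)$. Šidák's (1967) inequality says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus

$$
\Pr\big(\max_i|Z^\top x_i|\le t\big)\ge(1-e^{-t^2/2})^N=\Big(1-\frac q{2N}\Big)^N\ge2^{-q}.
$$

The Chernoff bound gives $\Pr(\|Z\|\le\sqrt q/4)\le(e/16)^{q/2}<2^{-q}$. So some point of the intersection has norm above $\sqrt q/4$. Normalizing it gives $\max_i|a^\top x_i|\le\min\{1,4t/\sqrt q\}\lesssim1/\Gamma_q(N)$. □

**Lemma 2 (Spectral step).** *Let $s_k(E)\le s<\sigma\le s_{k+1}(E)$ and $\|D\|\le\nu\le(\sigma-s)/4$. The bottom-$k$ right singular projectors $P$ of $E$ and $\widehat P$ of $E+D$ satisfy*

$$
\|\widehat P-P\|\le2\,\frac{\sigma\|DP\|+s\nu}{\Delta}.
$$

*Proof.* Let $(U,\Sigma,V)$ collect the bottom $k$ singular triples of $E$. Let $(\widehat U,\widehat\Sigma,\widehat V)$ collect the top $d-k$ triples of $E+D$. Then $\|\Sigma\|\le s$, and the diagonal entries of $\widehat\Sigma$ are at least $\sigma-\nu$. For $X=\widehat V^\top V$ and $Y=\widehat U^\top U$,

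$$
\widehat\Sigma X=Y\Sigma+\widehat U^\top DV,\qquad
\widehat\Sigma Y=X\Sigma+\widehat V^\top D^\top U.
$$

Taking norms and eliminating $\|Y\|$ gives

$$
\big((\sigma-\nu)^2-s^2\big)\|X\|\le\sigma\|DP\|+s\nu.
$$

The coefficient on the left is at least $9\Delta/16$, and $\|X\|=\|\widehat P-P\|$. □

### A.2 Products of probes

Write $x*y$ for the Baker–Campbell–Hausdorff series. It satisfies $x*0=x$ and $(-x)*x=0$.

**Lemma 3 (Local factorization).** *Let $R\le\ell/100$. For $\|x\|,\|y\|,\|y'\|\le R$, we have $e^xe^y=e^{x*y}$ and*

$$
\|x*y-x*y'-(y-y')\|\le\tfrac1{20}\|y-y'\|.
\tag{7}
$$

*Moreover, for $\|u\|\le0.9R$ there is $w\perp\mathcal D$ such that $v=u*(-w)$ lies in $\mathcal D$ and*

$$
e^u=e^ve^w,\qquad\|v\|\le R,\qquad\tfrac{20}{21}\|Qu\|\le\|w\|\le\tfrac{20}{19}\|Qu\|.
\tag{8}
$$

*Proof.* The case $\ell=\infty$ is immediate. Otherwise, Dynkin's formula (Duistermaat & Kolk, 2000, §1.7) states that, near zero, $e^xe^y=e^{x*y}$ with

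$$
x*y=\sum_{m\ge1}\frac{(-1)^{m-1}}m\sum_{p_i+q_i\ge1}\frac{[x^{p_1}y^{q_1}\cdots x^{p_m}y^{q_m}]}{j\,\prod_ip_i!\,q_i!},\qquad j=\sum_i(p_i+q_i).
$$

The numerator is a right-nested bracket of length $j$. With $t=R/\ell$, it has norm at most $Rt^{j-1}$ and is $jt^{j-1}$-Lipschitz in $y$. The series therefore converges absolutely on the stated range, and the identity extends there by analyticity. The terms with $j\ge2$ have total Lipschitz constant at most

$$
\frac{-\log(2-e^{2t})-2t}{t}.
$$

This increases with $t$ and is below $0.041$ at $t=0.01$, which proves (7).

Now put $\Xi(w)=u*(-w)-u+w$. It vanishes at zero and is $1/20$-Lipschitz. The map $w\mapsto Q(u+\Xi(w))$ is thus a contraction of the ball of radius $\frac{20}{19}\|Qu\|$ in $\mathcal D^\perp$ into itself. At its fixed point, $Qv=0$ and $\|w-Qu\|\le\|w\|/20$. Finally, $v=P(u+\Xi(w))$ has norm at most $\frac{20}{19}\|u\|\le R$. □

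### A.3 Continuation along the symmetry

Fix $K\ge2$. A *corrector* is a routine that maps each $u$ with $\|u\|\le R/2$ and $\|Qu\|\le4K\lambda$ to some $\widetilde u$ with

$$
\|Q\widetilde u\|\le3.2\lambda,\qquad\|\widetilde u-u\|\le6K\lambda.
\tag{9}
$$

**Algorithm 1: Projector continuation.** The inputs are an orthogonal projector $P_0$, a corrector, and a set of unit vectors in $\operatorname{ran}P_0$.

1. Set $J=\lceil\log_K(R/\lambda)\rceil-1$ and $t_j=K^{j-J}R/4$ for $0\le j\le J$.
2. For each input vector $x$, start from $y_0=x$. For $j=1,\dots,J$, apply the corrector to $u=t_jy_{j-1}$ and set $y_j=(\widetilde u+P_0(u-\widetilde u))/t_j$.
3. Find a linear map $\widehat A:\operatorname{ran}P_0\to\ker P_0$ with $\|y_J-x-\widehat Ax\|\le17\lambda/R$ for every input $x$. If the inputs form a basis, interpolate exactly.
4. Return the projector onto $\{x+\widehat Ax:x\in\operatorname{ran}P_0\}$.

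**Lemma 4 (Continuation).** *Suppose that $R\ge50K\lambda$ and $\|P_0-P\|\le1/(10K)$. With an orthonormal basis as input, Algorithm 1 has error at most $17\sqrt k\,\lambda/R$. With the design of Lemma 1(a), its error is $\lesssim\Gamma_k(N)\lambda/R$.*

*Proof.* We show by induction that

$$
P_0y_j=x,\qquad\|Qy_j\|\le4\lambda/t_j.
$$

For $j=0$, this follows from $t_0\le K\lambda/4$ and $\|Qx\|\le1/(10K)$.

Assume the claim at $j-1$. Then $\|Qu\|\le4K\lambda$. Splitting $u$ along $P_0$ and $I-P_0$ gives $\|u\|\le t_j+\|Qu\|+\|u\|/20$, so

$$
\|u\|\le\tfrac{20}{19}(R/4+4K\lambda)\le R/2.
$$

The corrector therefore applies. The update gives $P_0y_j=P_0u/t_j=x$, and

$$
t_j\|Qy_j\|\le3.2\lambda+\|QP_0\|\cdot6K\lambda\le3.8\lambda.
$$

This completes the induction.

Since $\|P_0-P\|<1$, the subspace $\mathcal D$ is the graph of a linear map $A:\operatorname{ran}P_0\to\ker P_0$. The vector $\zeta=y_J-x-Ax$ lies in $\ker P_0$, so

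$$
\tfrac{19}{20}\|\zeta\|\le\|Q\zeta\|=\|Qy_J\|\le16\lambda/R.
$$

Hence $\|\zeta\|\le17\lambda/R$, and $A$ is feasible in step 3.

An orthonormal basis gives $\|\widehat A-A\|\le17\sqrt k\,\lambda/R$. The design of Lemma 1(a) gives $\|\widehat A-A\|\le34C_1\Gamma_k(N)\lambda/R$. Each unit vector in the graph of $\widehat A$ lies within $\|\widehat A-A\|$ of $\mathcal D$, which proves both bounds. □

### A.4 Practical scope and limitations

The lower bounds concern deterministic procedures and worst-case bounded errors. Independent random errors could be averaged and would give different rates. Theorem 1 uses the source's directional notion of smoothness, and its hard instances need not be jointly $C^3$.

Theorems 2–4 require finite symmetry, which (1) does not. The restriction $R\le\ell/100$ has not been optimized. The search in Theorem 3 establishes the attainable accuracy, but its call count is too large for practical use.

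## B Proofs and Additional Theoretical Details

Each lower bound exhibits two instances on which the procedure receives the same answers. On one of them, its error is at least half the distance between their targets.

### B.1 Proof of Theorem 1

Write $\Gamma_q=\Gamma_q(n)$ and $g=\sigma-s$.

**Upper bound.** Set $\epsilon=\min\{\epsilon_0,(\eta/L_3)^{1/3}\}$, so that $b=\eta/\epsilon$. For a unit vector $x$, calls at $\pm\epsilon x$ give a centered difference $\widehat e(x)$. By Taylor's theorem,

$$
\|\widehat e(x)-Ex\|\le L_3\epsilon^2/6+\eta/\epsilon\le2b.
$$

Let $J_1=\lceil\log_2(d/k)\rceil$, $N_0=\lfloor n/4\rfloor$ and $N_1=\lfloor N_0/J_1\rfloor$. Since $J_1\le\min\{d/k,2\sqrt{d/k}\}$ and $n\ge4d$,

$$
N_0\ge\max\{d,n/8\},\qquad N_1/k\ge\max\{1,\sqrt{n/k}/16\}.
$$

Consequently $\Gamma_d(N_0)\lesssim\Gamma_d$ and $\Gamma_k(N_1)\lesssim\Gamma_k$.

In round 0, probe the design of Lemma 1(a) with $N_0$ directions in $\mathbb R^d$. In round $j=1,\dots,J_1$, probe such a design with $N_1$ directions in $\operatorname{ran}P_{j-1}$. After each round $j$, choose a matrix $E_j$ with $\|E_jx-\widehat e(x)\|\le2b$ for all directions probed so far. This convex problem is feasible because $E$ solves it. Let $P_j$ be the bottom-$k$ right singular projector of $E_j$. The total number of calls is at most $2(N_0+J_1N_1)\le n$.

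By Lemma 1(a), for an absolute constant $C$,

$$
\|E_j-E\|\le\nu:=C\Gamma_db,\qquad\|(E_j-E)P_{j-1}\|\le\nu':=C\Gamma_kb\quad(j\ge1).
$$

Choose $c_0\le1$ so that $\nu\le g/4$. Then $2\sigma\nu/\Delta\le1/2$. Put $\theta_j=\|P_j-P\|$. Since $\|(E_j-E)P\|\le\nu'+\nu\theta_{j-1}$, Lemma 2 gives

$$
\theta_0\le\frac{4\sigma\nu}\Delta,\qquad
\theta_j\le\frac{2(\sigma\nu'+s\nu)}\Delta+\frac{\theta_{j-1}}2.
$$

Therefore

$$
\theta_{J_1}\le\frac{4(\sigma\nu'+s\nu)}\Delta+\frac kd\cdot\frac{4\sigma\nu}\Delta.
$$

By (6), $(k/d)\nu\le2\nu'$. This proves the upper bound in (3).

**Hidden perturbations.** Given a reference matrix $E_*$, run the procedure with answers $E_*u$ for $\|u\|\le\epsilon_0$, and reject all other probes. Let $x_i$ be the unit directions of its nonzero probes.

Suppose that $\|Dx_i\|\le b$ for all $i$. We claim that the same answers are legal for a residual with differential $E_*+D$. For unit $x$, define

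$$
\rho(tx)=tE_*x+\frac{\sin(\omega(x)t)}{\omega(x)}Dx,\qquad
\omega(x)=\sqrt{\frac{L_3}{\max\{\|Dx\|,b\}}}.
$$

This is well defined because $\omega$ is even. Its third derivative in $t$ has norm at most $\omega(x)^2\|Dx\|\le L_3$. Also $\|\rho(u)-(E_*+D)u\|\le L_3\|u\|^3/6$, so its differential is $E_*+D$. At each accepted probe, it differs from the given answer by at most

$$
b\min\{\epsilon_0,\sqrt{b/L_3}\}\le\eta.
$$

This proves the claim.

**Lower bound in (a).** Take $E_*=\operatorname{diag}(sI_k,\sigma I_{d-k})$. Lemma 1(b), applied to the projected directions, gives unit vectors $a$ in the first block and $a'$ in the second with

$$
|a^\top x_i|\le C_1/\Gamma_k,\qquad|a'^\top x_i|\le C_1/\Gamma_{d-k}.
$$

Put $\tau=b\Gamma_k/C_1$ and $\tau'=b\Gamma_{d-k}/C_1$. Both are at most $g$. The perturbations $\tau a'a^\top$ and $\tau'aa'^\top$ are hidden. They change $E_*$ only on $\operatorname{span}(a,a')$, where it becomes

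$$
\begin{pmatrix}s&0\\\tau&\sigma\end{pmatrix}
\qquad\text{or}\qquad
\begin{pmatrix}s&\tau'\\0&\sigma\end{pmatrix}.
$$

Each block has norm at least $\sigma$ and determinant $s\sigma$. Its smaller singular value is thus at most $s$, so Assumption 1 holds.

The block Gram matrices have off-diagonal entry $q=\sigma\tau$ or $q=s\tau'$, with $q\le\Delta$. Their diagonal entries differ by $\delta=\Delta-\tau^2$ or $\delta=\Delta+\tau'^2$, with $0\le\delta\le2\Delta$. The bottom eigenvector makes an angle $\phi$ with $a$, where

$$
\sin\phi\ge\tfrac12\sin2\phi=\frac q{\sqrt{\delta^2+4q^2}}\ge\frac q{\sqrt8\,\Delta}.
\tag{10}
$$

Hence $\mathcal R_n\gtrsim b\max\{\sigma\Gamma_k,s\Gamma_{d-k}\}/\Delta$. By (6), $\Gamma_d\le4\max\{\Gamma_k,\Gamma_{d-k}\}$, and (3) follows.

**Proof of (b).** Take $C_0=4C_1$. If $k\le d/2$, use $E_*=\operatorname{diag}(sI_{k-1},\sigma I_{d-k+1})$. Apply Lemma 1(b) in a $(d-k)$-dimensional subspace of the second block to obtain $a$. Apply it again in the orthogonal complement of $a$ within that block to obtain $a'$.

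Since $gC_1/\Gamma_{d-k}\le4gC_1/\Gamma_d\le b$, both $-gaa^\top$ and $-ga'a'^\top$ are hidden. The two resulting instances satisfy Assumption 1. Their projectors differ by $aa^\top-a'a'^\top$, which has norm one.

If $k>d/2$, use $E_*=\operatorname{diag}(sI_{k+1},\sigma I_{d-k-1})$. Choose $a,a'$ in the first block in the same way, and perturb by $gaa^\top$ or $ga'a'^\top$. □

### B.2 Proof of Theorem 2

**Initialization.** Call the simulator at $\mu$ times each coordinate vector. Divide the answers by $\mu$ to form the columns of $\widehat E=E+D$. Then

$$
\|D\|\le2\sqrt d\,\eta/\mu=\sigma/(25K)\le\sigma/50.
$$

Exactly $k$ singular values of $\widehat E$ lie below $\sigma/2$, which identifies $k$. Let $P_0$ project onto the corresponding right singular vectors, and let $B=(\widehat E(I-P_0))^\dagger$. Then

$$
B\widehat E=I-P_0,\qquad\|B\|\le\frac{50}{49\sigma},\qquad\|BD\|\le\frac2{49K}.
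$$

The identities $(I-P_0)P=BDP$ and $BE-Q=P-P_0-BD$ give

$$
\|P_0-P\|\le\frac2{49K},\qquad\|BE-Q\|\le\frac4{49K}.
$$

**A one-call corrector.** Let $\|u\|\le R/2$ and $\|Qu\|\le4K\lambda$. Call the simulator at $e^u$, denote the answer by $\widehat\rho(u)$, and set

$$
\widehat w=B\widehat\rho(u),\qquad\widetilde u=u*(-\widehat w).
$$

Factor $e^u=e^ve^w$ as in (8). Since $\|w\|\le4.3K\lambda\le\mu$, the call is accepted and $\|\widehat\rho(u)-Ew\|\le2\eta$. As $Qw=w$,

$$
\|\widehat w-w\|\le\frac4{49K}\cdot4.3K\lambda+\frac{100}{49}\lambda\le2.4\lambda.
$$

Thus $\|\widehat w\|\le5.5K\lambda\le R$. Recall that $v=u*(-w)\in\mathcal D$. Two applications of (7) give

$$
\|Q\widetilde u\|\le\|\widetilde u-v\|\le1.05\cdot2.4\lambda,\qquad
\|\widetilde u-u\|\le1.05\cdot5.5K\lambda.
$$

So (9) holds. Since $R\ge\mu\ge50K\lambda$, Lemma 4 proves (a).

**Error lower bound.** Answer by $E_*u$, with $E_*=\operatorname{diag}(0_k,\sigma I_{d-k})$, when $\|u\|\le2R$. Reject all other probes. Choose $a,a'$ as in the lower bound of Theorem 1(a), and put

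$$
\tau=\frac{\Gamma_k(n)\,\eta}{2C_1R}\le\sigma.
$$

The linear residual with matrix $E_*+\tau a'a^\top$ is within $\eta$ of every accepted answer. Both linear residuals satisfy Assumption 2. By (10) with $s=0$, their projectors are at distance at least $\tau/(\sqrt8\,\sigma)$.

**Call lower bound.** For $\alpha\in[0,1]$, consider $\rho_\alpha(t,y)=\sigma(y-\alpha t)$. Assumption 2 holds whenever all points with $|y-\alpha t|\le2\mu$ are accepted. We maintain a closed interval of slopes consistent with all answers so far. Let its length be $\theta$, and consider a new probe $(t,y)$.

- If $|t|\theta\le16\mu$, keep a subinterval of length $\theta\lambda/(8\mu)$ and answer according to its midpoint. The error for any retained slope is at most $\eta$.
- Otherwise, the slopes with $|y-\alpha t|\le2\mu$ form an interval of length below $\theta/4$. Reject the probe, and keep a subinterval of length $\theta/4$ disjoint from it.

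After $n$ calls the length is at least $(\lambda/(8\mu))^n$. The projectors for slopes $\alpha,\alpha'\in[0,1]$ are at distance at least $|\alpha-\alpha'|/2$. This proves (b). □

### B.3 Proof of Proposition 1

Let the probes be $u_1,\dots,u_n$, and put $u_0=0$. For a uniformly random $k$-dimensional $\mathcal D$ and a fixed unit vector $x$, the variable $\|Qx\|^2$ has the $\mathrm{Beta}((d-k)/2,k/2)$ law. Hence $\Pr(\|Qx\|\le h)\le C_dh^{d-k}$. A union bound over at most $n^2$ pairs gives a subspace $\mathcal D$ with

$$
\|Q(u_i-u_j)\|\ge h\|u_i-u_j\|\quad\text{for all }i,j,\qquad h=\kappa_d'\,n^{-2/(d-k)}\le1,
$$

where $\kappa'_d>0$ depends only on $d$.

Fix unit vectors $a\in\mathcal D$ and $a'\perp\mathcal D$. The assignment $Qu_i\mapsto a^\top u_i$ is $1/h$-Lipschitz. It extends to $\mathcal D^\perp$ with the same constant by McShane's formula $y\mapsto\min_i\{a^\top u_i+\|y-Qu_i\|/h\}$.

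Put $\epsilon=(\eta/L_3)^{1/3}$. Convolve the extension with a standard mollifier of radius $\epsilon$, and subtract the value at zero. The result is a smooth function $\chi$ with $\chi(0)=0$ and

$$
|\chi(Qu_i)-a^\top u_i|\le\frac{2\epsilon}h,\qquad
\|\nabla\chi\|\le\frac1h,\qquad
\|\nabla^3\chi\|\le\frac{C_d'}{h\epsilon^2}.
$$

We may take $C'_d\ge2$. Set $\tau=h\eta/(C_d'\epsilon)$, and define

$$
\rho_1(u)=2\sigma Qu+\tau(a^\top u)a',\qquad
\rho_2(u)=2\sigma Qu+\tau\chi(Qu)a'.
$$

These differ by at most $\eta$ at every probe.

The first residual is linear. Its kernel has dimension $k$, and its other singular values are at least $2\sigma$.

The second residual is invariant along $\mathcal D$ and has third derivative at most $\eta/\epsilon^3=L_3$. Since $\tau/h\le\eta/(2\epsilon)\le\sigma/2$, its differential has kernel $\mathcal D$ and other singular values at least $\sigma$. On the ball of radius $\mu$, it differs from its linearization by at most $2\tau\mu/h\le\eta$.

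Both residuals therefore have all the stated properties. The largest angle between their kernels has tangent $\tau/(2\sigma)\le1/4$. One of the two errors is thus at least $\tau/(6\sigma)$, which is the claimed bound. □

### B.4 Proof of Theorem 3

Say that $u$ *passes* if $e^u$ is accepted and the answer has norm at most $2\eta$. We first establish two facts.

**Passing points are close to $\mathcal D$.** Suppose that $u$ passes, $\|u\|\le0.9R$ and $\|Qu\|\le100\lambda$. In (8) we have $\|w\|\le110\lambda$. Assumption 3(i) gives $\sigma\|w\|\le3\eta$, and hence $\|Qu\|\le3.2\lambda$.

**Each point of $\mathcal D$ is close to a passing ball.** Let $v\in\mathcal D$ with $\|v\|\le0.9R$. By (7), the map $u\mapsto w_0+u-(-v)*u$ is $1/20$-Lipschitz, and it sends $v$ to $v+w_0$. It therefore has a fixed point $u_*$ within $1.1\lambda$ of $v$. This point satisfies $(-v)*u_*=w_0$.

If $\|u-u_*\|\le\gamma\lambda/2$, then $\|(-v)*u-w_0\|\le\gamma\lambda$ by (7). Since $e^u=e^ve^{(-v)*u}$, Assumption 3(ii) shows that $u$ passes.

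**Initialization.** To *scan* a ball means to test a maximal $\gamma\lambda/2$-separated subset of it. For a radius of at most $100\lambda$, a volume comparison bounds the cost by $(401/\gamma)^d$ calls.

Scan the ball of radius $100\lambda$ about zero. Choose a subspace of least dimension that lies within $3.2\lambda$ of every passing point, and let $P_0$ be its projector. By the first fact, its dimension is at most $k$.

By the second fact, each $v\in\mathcal D$ of norm $98\lambda$ lies within $1.6\lambda$ of a passing scanned point. Hence

$$
\|(I-P_0)P\|\le4.8/98<1/20.
$$

It follows that $P_0$ has rank $k$ and $\|P_0-P\|\le1/20$.

**Corrector.** Take $K=2$. Given $\|u\|\le R/2$ with $\|Qu\|\le8\lambda$, scan the ball of radius $10\lambda$ about $u$. It contains the point $u_*$ associated with $v=Pu$, so some scanned point passes. By the first fact, any such point satisfies (9). Lemma 4 now gives (5) with at most $k\log_2(R/\lambda)$ further scans.

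**Lower bound.** Answer zero at the origin and reject every other probe. Let $u_i$ be the rejected probes, and let $\mathcal D$ be any $k$-dimensional subspace. Fewer than $(2\gamma)^{-(d-k)}$ balls of radius $\gamma\lambda$ cannot cover the ball of radius $\lambda/2$ in $\mathcal D^\perp$. So that ball contains a point $w_0$ farther than $\gamma\lambda$ from every $Qu_i$.

Take $\rho(u)=\sigma Qu$, and accept exactly the origin and the points with $\|Qu-w_0\|\le\gamma\lambda$. This instance satisfies Assumption 3 and produces the given answers. Every $\mathcal D$ is therefore consistent, including two whose projectors are at distance one. □

### B.5 Proof of Theorem 4

Call the simulator at the two coordinate translations of length $\lambda/\xi$. Dividing the answers by this length gives a matrix $\widehat E_{\rm tr}$ with

$$
\|\widehat E_{\rm tr}-E_{\rm tr}\|\le\sqrt2(1+\xi)\xi\sigma\le1.5\,\xi\sigma.
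$$

Suppose that $y$ is the answer at $h\mathsf t_w$, where $h$ is a rotation about $c$ and $\|w\|\le4\lambda$. Then

$$
\|\widehat E_{\rm tr}^\dagger y-w\|\le\frac{(1+\xi)+6\xi}{1-1.5\xi}\,\lambda\le(1+10\xi)\lambda.
\tag{11}
$$

Let $g_{x,\alpha}$ be rotation through $\alpha$ about $x$, and let $O_\alpha$ be its linear part. Direct composition gives

$$
g_{x,\alpha}=g_{c,\alpha}\,\mathsf t_w,\qquad w=(I-O_{-\alpha})(c-x).
$$

For $0<\alpha\le\pi$, the matrix $I-O_{-\alpha}$ multiplies all lengths by $2\sin(\alpha/2)$.

Put $J_2=\lceil\log_2(r_0/\lambda)\rceil$. For $0\le j\le J_2$, choose $\alpha_j\in(0,\pi]$ with $2\sin(\alpha_j/2)=q_j:=2^{j+1-J_2}$. Start from $x_0=0$. At step $j$, let $y_j$ be the answer at $g_{x_j,\alpha_j}$ and set

$$
x_{j+1}=x_j+(I-O_{-\alpha_j})^{-1}\widehat E_{\rm tr}^\dagger y_j.
$$

Initially $q_0\|x_0-c\|\le2\lambda$. Whenever $q_j\|x_j-c\|\le4\lambda$, Eq. (11) gives

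$$
q_j\|x_{j+1}-c\|\le(1+10\xi)\lambda\le2\lambda.
$$

The condition therefore persists when $q_j$ doubles. Since $q_{J_2}=2$, the estimate $\widehat c=x_{J_2+1}$ has the stated error. The total is $J_2+3$ calls.

For the lower bound, accept every probe and consider $F_c(g)=\sigma(g^{-1}c-c)$. It satisfies the hypothesis, because $F_c(h\mathsf t_w)=-\sigma w$ for every rotation $h$ about $c$. If $O$ is the linear part of $g$, then

$$
\|F_c(g)-F_0(g)\|=\sigma\|(O^{-1}-I)c\|\le2\sigma\|c\|.
$$

The answers $F_0(g)$ are thus legal, at every $g$, for both pivots $c=\pm(\lambda/2,0)$. Any estimate is at distance at least $\lambda/2=\eta/(2\sigma)$ from one of them. □
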